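# AN ELEMENTARY PROOF OF THE LEARNING RATES FOR PARTIALLY LINEAR FUNCTIONAL MODELS WITH HIGH DIMENSIONAL SCALAR COVARIATES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Xia, Hou, He and Lv obtained learning rates for a kernel and Lasso penalized estimator in the partially linear functional model by empirical process theory. We give a one-page proof of their theorem, with the same rates and under the same conditions. Those conditions force the reproducing kernel Hilbert space to have bounded dimension. One union bound over scalar averages then controls all the randomness, and completing a square finishes the proof. An appendix, not needed for the theorem, extends the rates to a wider range of sparsity.

*2020 Mathematics Subject Classification.* Primary: 62R10; Secondary: 62J07.

*Key words and phrases.* Functional regression, Lasso, learning rates, reproducing kernel Hilbert spaces, Hoeffding's inequality.

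## 1. Introduction

In many regression problems the predictors are a curve and a long list of ordinary measurements. The partially linear functional model describes such data by

$$Y=\int_{\mathcal T}X(t)f^0(t)\,dt+Z^T\gamma^0+\epsilon. \tag{1.1}$$

Here $X$ is a random function on an interval $\mathcal T$, $Z=(z_1,\dots,z_p)^T$ is a random vector, and $\epsilon\sim N(0,1)$ is independent of $(X,Z)$. The slope $f^0$ lies in a reproducing kernel Hilbert space (RKHS), and $\gamma^0$ has support $S_0$ of size $s_0$. Both $p\ge2$ and $s_0\ge1$ may grow with the sample size $n$.

Kong et al. [7] studied this model through functional principal components. Xia, Hou, He and Lv [16] instead combined the Lasso with the RKHS penalty used in [4]. Their main theorem [16, Theorem 2.3] bounds the functional prediction risk by $O(s_0^2\log p/n)$ and the $\ell_1$ error of the linear part by $O(s_0\sqrt{\log p/n})$.

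Their proof adapts that of Müller and van de Geer [9]. It localizes the estimator by a convexity argument and then bounds two empirical processes, using symmetrization, Rademacher contraction, Talagrand's inequality and Gaussian concentration. Later work treats different hypotheses. Lv, He and Wang [8] follow the same scheme under an eigenvalue decay condition, and Wang et al. [15] use peeling for Gaussian designs. We know of no other proof of the theorem in [16].

The proof below needs none of these tools. Its only probabilistic input is the tail bound for a single scalar average, and it rests on two observations. First, by Bessel's inequality, the conditions of [16] make (1.1) a linear model in $p+O(1)$ bounded covariates. Second, if the error is measured by its $L_2$ norm plus the $\ell_1$ norm of its linear part, then the Lasso penalty absorbs both the noise and the sampling error of the design. No localization, cone condition or case distinction is required.

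The other ingredients are standard. The basic inequality and the splitting of the $\ell_1$ norm are as in [1, 3], the entrywise comparison of Gram matrices is from [14, Section 10.1], and the orthogonal decomposition is from [9, 16]. Related to our first observation, Roche [11] showed that the restricted eigenvalue assumption fails in infinite dimension. Our contribution is the reduction and the short argument it allows.

## 2. Theoretical results

### 2.1. Notation and definitions

Let $\mathcal H\subset L_2(\mathcal T)$ be the RKHS, with norm $\|\cdot\|_K$. Put $\zeta_X(f)=\int_{\mathcal T}X(t)f(t)\,dt$ and

$$\mathcal G=\{g=\zeta_X(f)+Z^T\gamma:\ f\in\mathcal H,\ \gamma\in\mathbb R^p\}.$$

The data $(Y_i,X_i,Z_i)$, $i\le n$, are independent draws from (1.1). We write $P_n$ for the sample average and $P$ for the expectation over a fresh draw, and we set $\|g\|_n^2=P_ng^2$ and $\|g\|^2=Pg^2$.

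Let $\Pi$ be the coordinatewise $L_2(P)$ projection of $Z$ onto $\{\zeta_X(f):f\in\mathcal H\}$, and let $\tilde\Pi=Z-\Pi$.

### 2.2. Upper bound

The estimator $(\hat f,\hat\gamma)$ of [16] is any minimizer over $\mathcal H\times\mathbb R^p$ of

$$\|Y-\zeta_X(f)-Z^T\gamma\|_n^2+\lambda\|f\|_K^2+\rho\|\gamma\|_1. \tag{2.1}$$

The elements of $\mathcal G$ corresponding to $(\hat f,\hat\gamma)$ and $(f^0,\gamma^0)$ are denoted by $\hat g$ and $g^0$. We use the conditions of [16], omitting their bound on the kernel.

**Condition A** (Eigenvalue condition). All eigenvalues of $\mathbb E[\tilde\Pi\tilde\Pi^T]$ are at least $\Lambda^2$, for a constant $\Lambda>0$.

**Condition B** (Design condition). Almost surely, $\max_j|z_j|\le C_z$ and $\|X\|_{L_2}\le C_x$. We take $C_z\ge1$ without loss of generality.

**Condition C** (Positiveness condition). Every $f\in\mathcal H$ satisfies $\|f\|_{L_2}^2\le C_K\|\zeta_X(f)\|^2$.

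The decomposition $g=\tilde\Pi^T\gamma+[\zeta_X(f)+\Pi^T\gamma]$ is orthogonal, so Condition A gives

$$\Lambda\|\gamma\|_2\le\|g\|\qquad\text{for all } g=\zeta_X(f)+Z^T\gamma\in\mathcal G. \tag{2.2}$$

Define

$$N(g)=\|g\|+\|\gamma\|_1,\qquad D=C_KC_x^2,\qquad M=(1+D)C_z,\qquad L=1+\frac{2\sqrt{s_0}}{\Lambda}.$$

We first state a finite-sample bound.

**Theorem 2.1.** *Assume Conditions A–C. Let $\lambda\ge0$, and let $\eta>0$ satisfy*

$$4M\eta\le\rho,\qquad 16L^2M^2\eta\le1. \tag{2.3}$$

*With probability at least $1-4(p+D)^2e^{-n\eta^2/2}$, every minimizer of (2.1) satisfies*

$$\|\hat g-g^0\|+\|\hat\gamma-\gamma^0\|_1\le L^2\rho+\frac{4\lambda\|f^0\|_K^2}{\rho}.$$

Choosing $\eta$ yields the main theorem of [16].

**Theorem 2.2.** *Assume Conditions A–C and fix $r>0$. There are constants $c,C>0$, depending only on $r,\Lambda,C_z,C_x,C_K$, with the following property. Let $\rho\asymp\sqrt{\log p/n}$ and $0\le\lambda=O(s_0\log p/n)$, with*

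$$\rho\ge C\sqrt{\frac{\log p}{n}},\qquad s_0\sqrt{\frac{\log p}{n}}\le c. \tag{2.4}$$

*Then, with probability at least $1-p^{-r}$,*

$$\|\zeta_X(\hat f-f^0)\|^2=O\Big(\frac{s_0^2\log p}{n}\Big),\qquad \|\hat\gamma-\gamma^0\|_1=O\Big(s_0\sqrt{\frac{\log p}{n}}\Big), \tag{2.5}$$

*and*

$$\|\hat g-g^0\|^2+\lambda\|\hat f-f^0\|_K^2=O\Big(\frac{s_0\log p}{n}\Big). \tag{2.6}$$

*The implied constants depend only on $\Lambda$, $\|f^0\|_K$ and the constants in the choice of $\rho$ and $\lambda$.*

The rates (2.5) are those of [16, Theorem 2.3], and $r=\log_2(1/\delta')$ gives the confidence level $1-\delta'$ stated there. With (2.6), they also recover the localization bound proved in [16], whose auxiliary radius is $R\asymp\sqrt{s_0\log p/n}$.

Condition (2.4) makes explicit the parameter constraints of [16]. The proof there requires

$$\sqrt{2\log p/n}\le\delta_1\rho,\qquad R^2\le c_1\rho,\qquad 4s_0\rho^2\le\delta_0\Lambda^2R^2,$$

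where $c_1$ is fixed, $\delta_0\le1/700$, and $\delta_1$ is sufficiently small. These appear in Lemma 5.2 of that paper, in its proof, and in Lemma 5.4, respectively. The first is the lower bound on $\rho$ in (2.4). Together they give $s_0\sqrt{2\log p/n}\le c_1\delta_0\delta_1\Lambda^2/4$, which is the sparsity bound in (2.4).

The Appendix shows that some sparsity bound is necessary, and that this one can be relaxed as follows.

**Proposition 2.3.** *Theorem 2.2 remains true, with a different $c$, if the second condition in (2.4) is replaced by $s_0\log^2(2s_0)\log p\le cn$.*

## 3. Proofs

We use one probabilistic fact. Suppose that $W$ is the centered average of $k$ independent variables with values in $[-1,1]$, or that $W$ is centered normal with variance at most $1/k$. Then

$$\mathbb P(|W|>t)\le2e^{-kt^2/2},\qquad t>0. \tag{3.1}$$

The first case is Hoeffding's inequality [6], and the second is the usual normal tail bound.

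**Lemma 3.1.** *There is a vector $V=V(X,Z)\in[-1,1]^m$, with $m\le p+D$, such that every $g\in\mathcal G$ can be written as $g=V^T\theta$ with $\|\theta\|_1\le MN(g)$.*

*Proof.* If $e_1,\dots,e_d\in\mathcal H$ are orthonormal in $L_2(\mathcal T)$, then Condition C and Bessel's inequality give

$$d\le C_K\,\mathbb E\sum_{k=1}^d\zeta_X(e_k)^2\le C_KC_x^2=D.$$

So $\mathcal H$ has an $L_2$-orthonormal basis $e_1,\dots,e_d$ with $d\le D$. Put

$$V=\big(\zeta_X(e_1)/C_x,\dots,\zeta_X(e_d)/C_x,\ z_1/C_z,\dots,z_p/C_z\big)^T.$$

For $f=\sum_ka_ke_k$ we have $g=V^T\theta$ with $\theta=(C_xa,C_z\gamma)$, and

$$C_x\|a\|_1\le C_x\sqrt D\,\|f\|_{L_2}\le D\|\zeta_X(f)\|\le D\big(\|g\|+C_z\|\gamma\|_1\big).$$

Adding $C_z\|\gamma\|_1$ proves the claim. ∎

Thus the conditions of [16] themselves exclude infinite-dimensional spaces. This explains why (2.5) has no nonparametric term like those in [4, 8].

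**Proof of Theorem 2.1.**

*Step 1: a union bound.* Given the covariates, $P_n(\epsilon V_j)$ is centered normal with variance at most $1/n$. By (3.1), the $m+m^2$ inequalities

$$|P_n(\epsilon V_j)|\le\eta,\qquad |(P_n-P)(V_jV_k)|\le\eta\qquad(j,k\le m) \tag{3.2}$$

all hold with probability at least $1-4m^2e^{-n\eta^2/2}$. On this event, every $g=V^T\theta$ satisfies $P_n(\epsilon g)\le\eta\|\theta\|_1$ and $\|g\|^2\le\|g\|_n^2+\eta\|\theta\|_1^2$. Hence, by Lemma 3.1 and (2.3),

$$2P_n(\epsilon g)\le\frac\rho2N(g),\qquad \|g\|\le\|g\|_n+\frac{N(g)}{4L}\qquad\text{for all }g\in\mathcal G. \tag{3.3}$$

*Step 2: the penalty.* Now take $g=\hat g-g^0$, $u=\hat\gamma-\gamma^0$ and $N=N(g)$. By Cauchy–Schwarz and (2.2), $2\|u_{S_0}\|_1\le2\sqrt{s_0}\|u\|_2\le(L-1)\|g\|$. The triangle inequality and (3.3) then give

$$\|\gamma^0\|_1-\|\hat\gamma\|_1\le2\|u_{S_0}\|_1-\|u\|_1\le L\|g\|-N\le L\|g\|_n-\frac34N. \tag{3.4}$$

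*Step 3: completing the square.* Compare the values of (2.1) at $(\hat f,\hat\gamma)$ and $(f^0,\gamma^0)$, and use (3.3) and (3.4):

$$\begin{aligned}
\|g\|_n^2+\lambda\|\hat f\|_K^2
&\le2P_n(\epsilon g)+\rho\big(\|\gamma^0\|_1-\|\hat\gamma\|_1\big)+\lambda\|f^0\|_K^2\\
&\le L\rho\|g\|_n-\frac\rho4N+\lambda\|f^0\|_K^2.
\end{aligned}$$

That is,

$$\Big(\|g\|_n-\frac{L\rho}2\Big)^2+\lambda\|\hat f\|_K^2+\frac\rho4N\le\frac{L^2\rho^2}4+\lambda\|f^0\|_K^2. \tag{3.5}$$

Dropping the first two terms proves the theorem. ∎

**Proof of Theorem 2.2.** Define $\eta$ by $4(p+D)^2e^{-n\eta^2/2}=p^{-r}$. Then $\eta\le C_0\sqrt{\log p/n}$ with $C_0=C_0(r,D)$. Since $L^2\asymp s_0$, condition (2.4) implies (2.3) when $C=4MC_0$ and $c$ is small enough.

Theorem 2.1 now gives $N=O(s_0\sqrt{\log p/n})$. This proves (2.5), because

$$\|u\|_1\le N,\qquad \|\zeta_X(\hat f-f^0)\|\le\|g\|+C_z\|u\|_1\le C_zN.$$

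By (3.5), both $\|g\|_n^2$ and $\lambda\|\hat f\|_K^2$ are $O(s_0\log p/n)$. So are $(N/L)^2$ and $\lambda\|f^0\|_K^2$, and (2.6) follows from (3.3). ∎

## Appendix

Nothing here is used in the proofs of Theorems 2.1 and 2.2.

**Some sparsity bound is necessary.** We use the general position argument of [13]. Let $Z$ be uniform on $[-1,1]^p$ and independent of $X$, so that Condition A holds with $\Lambda^2=1/3$. At any minimizer of (2.1),

$$2P_n[(Y-\hat g)z_j]=\rho\,\mathrm{sign}(\hat\gamma_j)\qquad\text{whenever }\hat\gamma_j\ne0.$$

The corresponding signed columns of $(z_{ij})$ therefore lie in one affine hyperplane of $\mathbb R^n$. Almost surely no $n+1$ columns do so, for any choice of signs. Hence $\hat\gamma$ has at most $n$ nonzero entries. If $s_0>n$, then $\|\hat\gamma-\gamma^0\|_1\ge\min_{j\in S_0}|\gamma_j^0|$, which can be arbitrarily large.

**A wider range of sparsity.** Proposition 2.3 only requires a substitute for the second inequality in (3.3). A two-sided bound of the order we need is known [2, Theorem 1.1]. To keep the paper self-contained we prove a one-sided version. The proof takes Maurey's sampling method [10], as used for margin bounds in [12], and applies it at several scales as in [5].

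**Lemma A.1.** *Let $V\in[-1,1]^m$, let $J\ge1$ be an integer, let $0<\alpha<1$, and put $\ell=\log(4m/\alpha)$. With probability at least $1-\alpha$, every $g=V^T\theta$ satisfies*

$$\|g\|\le10\|g\|_n+\big(9\cdot2^{-J}+15J\sqrt{\ell/n}\big)\|\theta\|_1.$$

*Proof.* For $1\le q\le J$, put $t_q=2^{-q}$ and $k_q=3J4^q$. Let $\mathcal F_q$ be the set of averages of $k_q$ functions chosen, with repetition, from $\pm V_1,\dots,\pm V_m$.

For a fixed event $B$ we have $\mathbb Ee^{-nP_n(B)}=(1-(1-e^{-1})P(B))^n\le e^{-nP(B)/2}$. By Markov's inequality, $P(B)\le2P_n(B)+2x/n$ with probability at least $1-e^{-x}$. Since $\sum_q(2m)^{k_q}e^{-k_q\ell}\le\sum_{k\ge1}(\alpha/2)^k\le\alpha$, with probability at least $1-\alpha$ we have

$$P(|v|>2t_q)\le2P_n(|v|>2t_q)+\frac{2k_q\ell}n\qquad\text{for all }q\le J,\ v\in\mathcal F_q. \tag{A.1}$$

Fix such a sample. By homogeneity, assume $\|\theta\|_1=1$. Draw $k_q$ functions independently, each equal to $\mathrm{sign}(\theta_j)V_j$ with probability $|\theta_j|$, and let $v\in\mathcal F_q$ be their average. At each fixed point, (3.1) shows that $|v-g|>t_q$ has probability at most $2e^{-3J/2}\le2\cdot4^{-J}$. Thus, pointwise,

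$$\mathbf 1\{|g|>3t_q\}-2\cdot4^{-J}\le\mathbb P_v(|v|>2t_q)\le\mathbf 1\{|g|>t_q\}+2\cdot4^{-J}.$$

Averaging (A.1) over $v$ gives

$$P(|g|>3t_q)\le2P_n(|g|>t_q)+6\cdot4^{-J}+\frac{2k_q\ell}n. \tag{A.2}$$

For $|y|\le1$,

$$y^2\le9\cdot4^{-J}+36\sum_{q=1}^Jt_q^2\,\mathbf 1\{|y|>3t_q\},\qquad \sum_{q=1}^Jt_q^2\,\mathbf 1\{|y|>t_q\}\le\frac43y^2.$$

The first inequality holds because either $|y|\le3t_J$ or $3t_q<|y|\le6t_q$ for some $q$. The second follows by summing a geometric series. Multiplying (A.2) by $36t_q^2$ and summing over $q$ therefore yields

$$\|g\|^2\le96\|g\|_n^2+81\cdot4^{-J}+216J^2\ell/n.$$

Taking square roots proves the lemma. ∎

**Proof of Proposition 2.3.** Keep $\eta$ and $C$ as in the proof of Theorem 2.2. The $m$ noise inequalities in (3.2) hold with probability at least $1-p^{-r}/2$, and they give the first inequality in (3.3).

Apply Lemma A.1 with $\alpha=p^{-r}/2$ and $J=\lceil\log_2(72LM)\rceil$. Then $9\cdot2^{-J}\le1/(8LM)$. Since $L^2J^2\ell=O(s_0\log^2(2s_0)\log p)$, we also have $15J\sqrt{\ell/n}\le1/(8LM)$ when $c$ is small enough. By Lemma 3.1,

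$$\|g\|\le10\|g\|_n+\frac{N(g)}{4L}\qquad\text{for all }g\in\mathcal G.$$

Steps 2 and 3 now give (3.5) with $10L$ in place of $L$. The bounds (2.5) and (2.6) follow as before. ∎
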